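# The Price of Convexity in Tolerance-Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear classifiers with false-positive rate at most $\tau$ need not form a convex set, so methods such as $\tau$-FPL replace them by a convex one. We determine, to second order in $\tau$, how tight such a replacement can be when the negative class is log-concave. Like every constraint that is monotone in tail means, the top-$k$ mean of $\tau$-FPL loses a factor of at least $e/2$, however $k$ is chosen. In contrast, the best convex relaxation in dimension $d$ has worst-case false-positive rate
$$\tau+\frac{d-1}{2d}\,\tau^2+O(\tau^3),$$
with an absolute constant in the error term. The lower bound comes from an explicit family of cuts of a simplex. The matching upper bound is an analogue of Jung's theorem, proved by a maximum principle that examines two classifiers at a time. We also obtain the sharp second-order bound for an average of classifiers with unequal tolerances, which applies to out-of-bootstrap thresholding.

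## 1 Introduction

In screening and detection tasks, the user often specifies a tolerance $\tau$ for the false-positive rate (FPR) and asks for the best classifier within it. This is the Neyman–Pearson classification problem. For linear classifiers the constraint says that the threshold is at least an upper quantile of the negative scores. A quantile is not in general a convex function of the weights.

Earlier work deals with this obstacle in three ways. The first replaces the quantile by a convex quantity, such as a surrogate loss (Rigollet and Tong, 2011) or the mean of the largest scores (Nemirovski and Shapiro, 2006; Adam et al., 2020). The $\tau$-FPL method of Zhang et al. (2018) belongs to this group. Its authors prove that the top-$k$ mean is tighter than any convex surrogate constraint. They also find experimentally that training at level $2\tau$ often does better still, which suggests room for improvement.

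The second line of work identifies distributions for which no relaxation is needed. For centrally symmetric log-concave laws the constraint is already convex when $\tau\le 1/2$ (Meyer and Reisner, 1991; Lagoa et al., 2005; Bobkov, 2010). Without symmetry this fails, even for the uniform law on a triangle.

The third line compares quantiles with tail means for arbitrary log-concave laws. The estimates of Huang et al. (2019) yield a convex set that contains every classifier of FPR at most $\tau$ and none of FPR above $(e-1)\tau$. This is the best published dimension-free bound that we know.

This paper asks how far any convex relaxation can go. We show that the unavoidable excess is $\frac{d-1}{2d}\tau^2+O(\tau^3)$, so the leading constant is determined in every dimension. The same analysis covers the second stage of $\tau$-FPL, where classifiers calibrated on different splits are averaged. Our results concern the geometry of the population constraint. We do not claim a fast algorithm for optimizing over the best relaxation.

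## 2 From Convex Relaxation to Averaging

Let $X$ be a negative instance, drawn from a law $\mathbb P^-$ with a log-concave density on $\mathbb R^d$. We assume neither symmetry nor bounded support. A classifier is an affine function $g(x)=w^\top x-b$, and we write
$$\mathrm{FP}(g)=\mathbb P(g(X)>0),\qquad \mathcal F_\tau=\{g:\mathrm{FP}(g)\le\tau\}.$$
Throughout, $C$ denotes an absolute constant whose value may change from line to line.

**Definition 1.** A *convex relaxation* at tolerance $\tau$ is a convex set of classifiers containing $\mathcal F_\tau$. Its *price* is the supremum of $\mathrm{FP}$ over the set. We denote by $\pi_d(\tau)$ the supremum, over all log-concave $\mathbb P^-$ on $\mathbb R^d$, of the price of the smallest relaxation, $\operatorname{conv}\mathcal F_\tau$.

The definition also covers conservative methods. A convex set with $\mathcal F_{\tau'}\subseteq\mathcal C\subseteq\mathcal F_\tau$ is a relaxation at tolerance $\tau'$ with price at most $\tau$.

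Let $M_\alpha(Y)$ be the mean of the top $\alpha$-fraction of a random variable $Y$. The population form of the $\tau$-FPL constraint is $M_\alpha(g(X))\le0$, with $\alpha=\tau$ or $\alpha=2\tau$. Call a set of classifiers *tail-monotone* if, whenever it contains $g$, it contains every $g'$ such that $M_\alpha(g'(X))\le M_\alpha(g(X))$ for all $\alpha\in(0,1]$. The $\tau$-FPL constraint is tail-monotone for every choice of its level.

**Proposition 1.** *There is a log-concave law on $\mathbb R^2$ such that, for all $0<\tau\le 2/e$, every tail-monotone set containing $\mathcal F_\tau$ has price at least $e\tau/2$.*

*Proof.* Let $X_1$ be standard exponential, and let $X_2$ be independent and uniform on $[0,1]$. Put $g=x_1-\ln(1/\tau)$ and $g'=1-2x_2/(e\tau)$. Then $\mathrm{FP}(g)=\tau$ and $\mathrm{FP}(g')=e\tau/2$. For every $\alpha$,
$$M_\alpha(g'(X))=1-\frac{\alpha}{e\tau}\le\ln\frac{e\tau}{\alpha}=M_\alpha(g(X)).\qquad\square$$

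So no multiplier of $\tau$ removes the constant-factor loss. Our main result gives the much smaller loss that convexity itself forces.

**Theorem 1.** *For all $d\ge1$ and $0<\tau<1$,*
$$\Big|\pi_d(\tau)-\tau-\frac{d-1}{2d}\,\tau^2\Big|\le C\tau^3 .$$

An element of $\operatorname{conv}\mathcal F_\tau$ is a weighted average of feasible classifiers. Theorem 1 will therefore follow from the bounds on averages in Section 3.

### 2.1 Comparison to Alternative Bounds

**Surrogate constraints.** The ordering of all tail means is the increasing convex order (Shaked and Shanthikumar, 2007, Section 4.A). Hence the constraint $\mathbb E L(-g(X))\le c$ is tail-monotone for every convex non-increasing $L$ and every $c$. Proposition 1 applies to all such constraints, and to mixtures of tail means.

**Distribution-free bounds.** An average of $N$ classifiers from $\mathcal F_\tau$ has FPR at most $N\tau$, by the union bound. Without assumptions this is sharp when $N\tau\le1$. To see it, let $X=e_i$ with probability $\tau$ for each $i$, let $X=0$ otherwise, and take $g_i=x_i-1/(2N)$.

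**Floating bodies.** Non-convexity of $\mathcal F_\tau$ corresponds to the difference between Dupin's floating body and the convex floating body, surveyed by Nagy et al. (2019). Corollary 2 below bounds this difference, with the sharp leading constant.

## 3 Averaging Tolerance-Constrained Classifiers

Let $\tau_1,\dots,\tau_N\in(0,1)$, put $\tau=\max_i\tau_i$, and let $\Delta_N$ be the set of probability vectors in $\mathbb R^N$. The worst FPR of an average turns out to be governed by
$$\Lambda=\max_{\theta\in\Delta_N}\Big\{\sum_i\theta_i\tau_i+\frac{\tau^2}{2}\big(1-\|\theta\|_2^2\big)\Big\}.\tag{1}$$
The maximizer is the Euclidean projection of $(\tau_i/\tau^2)_i$ onto $\Delta_N$. Thus
$$\theta_i=\frac{[\tau_i-\nu]_+}{\tau^2},\qquad \Lambda=\nu+\tau^2-\frac{\tau^2}{2}\big(1-\|\theta\|_2^2\big),\tag{2}$$
where $\nu\in[\tau-\tau^2,\tau]$ is fixed by $\sum_i\theta_i=1$. For equal tolerances, $\Lambda=\tau+\frac{N-1}{2N}\tau^2$.

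### 3.1 A Lower Bound on the Simplex

**Theorem 2.** *Let $X$ be uniform on a simplex in $\mathbb R^N$.*

1. *If $\lambda_1,\dots,\lambda_N\ge0$ have sum $s\in(0,1)$, there are classifiers $g_1,\dots,g_N$ whose mean $\bar g$ satisfies*
$$\mathrm{FP}(\bar g)=1-\prod_{j=1}^N(1-\lambda_j),\qquad\text{while}\qquad \mathrm{FP}(g_i)\le s\prod_{1\le j\le N,\ j\ne i}(1-\lambda_j).$$
2. *If $\tau\le1/10$, the $\lambda_i$ can be chosen so that $\mathrm{FP}(g_i)\le\tau_i$ for all $i$ and $\mathrm{FP}(\bar g)\ge\Lambda-3\tau^3$.*

Taking $N=d$ and all $\lambda_i=h$ gives the non-asymptotic bound
$$\pi_d\big(dh(1-h)^{d-1}\big)\ge1-(1-h)^d,\qquad 0<h<1/d.\tag{3}$$

### 3.2 A Matching Upper Bound

**Theorem 3.** *Let $\mathbb P^-$ be log-concave, in any dimension, and let $\mathrm{FP}(g_i)\le\tau_i$ for $i=1,\dots,N$. Then every convex combination $g$ of the $g_i$ satisfies $\mathrm{FP}(g)\le\Lambda+C\tau^3$.*

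The proof is modelled on Jung's theorem (Jung, 1901), which bounds the circumradius of a set by its pairwise distances. There the factor $1-\|\theta\|_2^2$ arises as $\sum_{i\ne j}\theta_i\theta_j$. Here the role of a squared distance is played by the negative curvature of the FPR in the direction $g_i-g_j$. Each estimate involves a marginal of dimension at most three, so the error depends on neither $N$ nor $d$.

Call $X$ *regular* if it is the sum of a centered, possibly degenerate, log-concave vector and an independent centered non-degenerate Gaussian. For regular $X$ and $u\neq0$, define
$$H_u=\{x:u^\top x>1\},\qquad F(u)=\mathbb P(X\in H_u).$$
Let $m(u)$ be the density of $u^\top X$ at $1$. Let $\sigma_u$ be $m(u)$ times the conditional law of $X$ given $u^\top X=1$. The *width* of this section in direction $v$ is
$$W(u,v)=\int|v^\top x|\,d\sigma_u(x).$$
We write $\partial_v$ for the derivative in direction $v$. In the next three lemmas $X$ is regular.

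**Lemma 1 (Overlap).** *Let $u_1,u_2$ be linearly independent, with $F(u_1),F(u_2)\le\tau\le1/8$. If $\partial_{u_2-u_1}F(u_1)\ge0$ and $\partial_{u_1-u_2}F(u_2)\ge0$, then*
$$\mathbb P(X\in H_{u_1}\cup H_{u_2})\le\tfrac32\tau+2\tau^2.$$

**Lemma 2 (Curvature).** *Let $u,v$ be linearly independent, with $p=F(u)\le1/20$. Put $m=m(u)$, $W=W(u,v)$, $\gamma=|\partial_vF(u)|$ and $Q=-\partial_v^2F(u)$.*

1. *We always have $Q\le85W^2/p$.*
2. *If $Q\ge0$ and $\gamma\le W/11$, then $m\ge1/50$ and $Q\le\dfrac{2W^2}{1-p}+C\gamma W$.*

**Lemma 3 (Width).** *Let $\tau$ be below a small absolute constant. Suppose that $F(u)\le e\tau$ and $m(u)\ge1/50$. For $l=1,2$, suppose that $u_l$ and $u$ are linearly independent, that $F(u_l)\le\tau$, and that $|\partial_{u_l-u}F(u)|\le3\tau^2$. Then*
$$\mathbb P(X\in H_{u_1}\cup H_{u_2})\ge F(u)+\tfrac12W(u,u_1-u_2)-C\tau^2.$$

At a worst-case average, Lemmas 1 and 3 will give $W\le\tau+O(\tau^2)$. Lemma 2 then gives $Q\le2\tau^2+O(\tau^3)$. This matches the curvature of the quadratic in (1) along $e_i-e_j$.

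### 3.3 Out-of-Bootstrap Thresholding

One variant of $\tau$-FPL trains and thresholds on several random splits, and then averages both the weights and the thresholds. Theorem 3 controls the result for any learner, and for any dependence between the rounds.

**Corollary 1.** *Let $\mathbb P^-$ be log-concave. In each of $N$ rounds, let $w_i\ne0$ be independent of $n$ i.i.d. held-out negatives, and let $b_i$ be the $k$-th largest of their scores. With probability at least $1-N\,\mathbb P(\mathrm{Bin}(n,\tau)<k)$, the averaged classifier has FPR at most $\tau+\frac{N-1}{2N}\tau^2+C\tau^3$.*

*Proof.* Round $i$ has FPR above $\tau$ exactly when fewer than $k$ held-out scores reach the upper $\tau$-quantile. This is the usual order-statistic calculation (Tong et al., 2018). Apply the union bound and Theorem 3. $\square$

## 4 Further Guarantees

Theorem 1 has a dual, geometric form. The *halfspace depth* of a point is the least probability of a closed halfspace containing it.

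**Corollary 2.** *Let a hyperplane cut off mass $p$ from a log-concave law on $\mathbb R^d$. Then it contains a point of depth at least*
$$p-\frac{d-1}{2d}\,p^2-Cp^3.$$
*The coefficient $\frac{d-1}{2d}$ is optimal for every $d$.*

The bound on averages also holds for heavy tails, up to a sharp limit.

**Corollary 3.** *Theorem 3 holds for every density of the form $V^{-(d+1)}$ with $V:\mathbb R^d\to(0,\infty]$ convex. For every $0<a<1$ it fails for densities $V^{-(d+a)}$, already at first order in $\tau$ and with $d=N=2$.*

The first class includes the multivariate Student laws with at least one degree of freedom, and their restrictions to convex sets.

## 5 Numerical Values

Table 1 evaluates the closed forms above. It shows what the simplex forces at practical tolerances. We have not optimized the constant $C$, and the value that the proof gives is large, so the upper bound should be read as a statement about small $\tau$.

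| $\tau$ | Bound (3), $d=2$ | Bound (3), $d\to\infty$ | $\tau+\tau^2/2$ | Tail-monotone, $e\tau/2$ |
|---|---|---|---|---|
| 1% | 1.003% | 1.005% | 1.005% | 1.359% |
| 5% | 5.066% | 5.134% | 5.125% | 6.796% |
| 10% | 10.279% | 10.581% | 10.500% | 13.591% |

*Table 1: Lower bounds on the price, and the dimension-free second-order formula.*

## 6 Proofs and Technical Details

**Standard facts.** We use the following published results.

- **(F1)** Log-concavity is preserved by linear maps, convolution, restriction to convex sets and conditioning on hyperplanes. The tail $t\mapsto\mathbb P(T>t)$ of a real log-concave variable is log-concave (Prékopa, 1973).
- **(F2)** A real log-concave variable $T$ with standard deviation $\varsigma>0$ satisfies $\mathbb P(T>\mathbb ET)\ge1/e$, and its density is at most $1/\varsigma$ (Grünbaum, 1960; Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). The density bound gives $\mathbb E|T|\ge\varsigma/4$, and hence $\mathbb ET^2\le17(\mathbb E|T|)^2$.
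- **(F3)** A centered log-concave density $h$ on $\mathbb R^k$ satisfies $\sup h\le e^kh(0)$ (Fradelizi, 1997).
- **(F4)** Let $h$ be integrable and log-concave on $\mathbb R^2$, and positive near $z_0$. Then
$$\|z\|_K=\Big(2\int_0^\infty r\,h(z_0+rz)\,dr\Big)^{-1/2}$$
is the gauge of a convex body $K$, which need not be symmetric (Ball, 1988; Brazitikos et al., 2014, Section 2.5). We call $K$ the *Ball body of $h$ at $z_0$*. By polar coordinates, $\operatorname{area}(K\cap\Gamma)=\int_{z_0+\Gamma}h$ for every cone $\Gamma$ with apex $0$.

**Derivatives.** A surjective linear image of a regular vector is regular. Its density is positive, smooth and log-concave, and it decays exponentially together with its derivatives. This justifies the differentiations under the integral below.

If $h$ is the density of $(u^\top X,v^\top X)$, then $F(u+rv)=\int\!\int_{1-ry}^\infty h(t,y)\,dt\,dy$. Therefore
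$$\partial_vF(u)=\int y\,h(1,y)\,dy=\int v^\top x\,d\sigma_u,\qquad -\partial_v^2F(u)=\int y^2\,\partial_th(1,y)\,dy.\tag{4}$$

### 6.1 Proof of Theorem 2

Let $D_0,\dots,D_N$ be the barycentric coordinates, which are affine functions of $x$. Put $\lambda_0=1-s$, and for $0\le i\le N$ define
$$U_i=\frac{D_i}{1-\lambda_i},\qquad Y_i=U_i-\sum_{j=0}^N\lambda_jU_j .$$
Then $\sum_{i=0}^N\lambda_iY_i=0$. Since $\sum_j(1-\lambda_j)U_j=1$, we also have
$$Y_i=1-\sum_{j\ne i}\frac{D_j}{1-\lambda_j}.$$
The vector $(D_j)_{j\ne i}$ is uniform on $\{z\ge0:\sum_j z_j\le1\}$. Rescaling its coordinates gives
$$\mathbb P(Y_i>0)=\prod_{0\le j\le N,\ j\ne i}(1-\lambda_j).$$
Take $g_i=\lambda_iY_i$ for $i\ge1$. Then $\bar g=-\lambda_0Y_0/N$, and part 1 follows.

For part 2, take $\theta$ and $\nu$ from (2). Set $s=\nu+\tau^2-\tau^3$ and $\lambda_i=s\theta_i$, so that $\tau-\tau^3\le s\le\tau+\tau^2$. If $\theta_i=0$, then $g_i=0$ and $\mathrm{FP}(g_i)=0$. Otherwise $\tau_i=\nu+\tau^2\theta_i$, and Bonferroni's inequality gives
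$$\mathrm{FP}(g_i)\le s-s^2(1-\theta_i)+\tfrac12s^3\le\tau_i-\tau^3+2\tau^4+\tfrac12(1.1\tau)^3\le\tau_i .$$
By the same inequality and (2),
$$\mathrm{FP}(\bar g)\ge s-\tfrac12s^2(1-\|\theta\|_2^2)\ge\Lambda-2\tau^3-\tfrac12\tau^4\ge\Lambda-3\tau^3.\qquad\square$$

### 6.2 Proof of Lemma 1

Let $h$ be the density of $(u_1^\top X-1,\ u_2^\top X-1)$, and let $K$ be its Ball body at $0$. Write $P_{++},P_{+-},P_{-+},P_{--}$ for the probabilities of the four quadrants. By (F4), these are also the areas of $K$ in the quadrants.

Let $(-a,0)$ and $(0,-b)$ be the boundary points of $K$ on the negative half-axes. By (4), the hypotheses say that
$$\int_{\mathbb R}r\,h(0,r)\,dr\ge0,\qquad\int_{\mathbb R}r\,h(r,0)\,dr\ge0.$$
Hence $(0,b)$ and $(a,0)$ belong to $K$. By convexity,
$$ab/2\le P_{++}\le\tau.\tag{5}$$

Rescale the axes by $1/a$ and $1/b$, which divides areas by $ab$. Supporting lines at $(0,-1)$ and $(-1,0)$ show that the rescaled body lies in
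$$\{(x,y):\ \xi x-y\le1,\ \ -x+\eta y\le1\}$$
for some $\xi,\eta$. Both lie in $[-1,1]$, because the body contains $(\pm1,0)$ and $(0,\pm1)$. Put $\zeta=\min(\xi,\eta)$.

Suppose that $\zeta<1$. Raising the larger of $\xi,\eta$ to $1$ only enlarges the part of this region in the negative quadrant. That part then has area $\frac{3+\zeta}{2(1-\zeta)}\le\frac2{1-\zeta}$. So (5) gives
$$1-2\tau\le P_{--}\le\frac{2ab}{1-\zeta}\le\frac{4\tau}{1-\zeta}.$$
Thus $\zeta\ge\frac{1-6\tau}{1-2\tau}>0$, and this bound also holds when $\zeta=1$.

In the quadrant $x\ge0,\ y\le0$, the rescaled body lies in a triangle of area $1/(2\xi)$. Hence $P_{+-}\le ab/(2\zeta)\le P_{++}/\zeta$. Since $P_{++}+P_{+-}=F(u_1)\le\tau$, we get $P_{+-}\le\tau/(1+\zeta)$. Finally,
$$\mathbb P(X\in H_{u_1}\cup H_{u_2})=F(u_2)+P_{+-}\le\tau+\frac{\tau(1-2\tau)}{2-8\tau}=\frac32\tau+\frac{\tau^2}{1-4\tau}.\qquad\square$$

### 6.3 Proof of Lemma 2

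Reading the curvature of a cap's volume from the tangents at the ends of its section is classical for floating bodies; compare Meyer and Reisner (1991). We apply this idea to Ball bodies.

Let $T=u^\top X$, and let $h$ be the density of $(T,v^\top X)$. With $y_\pm=\max(\pm y,0)$, define
$$m_\pm=\int_{\pm y>0}h(1,y)\,dy,\qquad W_\pm=\int y_\pm h(1,y)\,dy,$$
$$S_\pm=\int y_\pm^2h(1,y)\,dy,\qquad Q_\pm=\int y_\pm^2\,\partial_th(1,y)\,dy.$$
Then $m=m_++m_-$, $W=W_++W_-$ and $Q=Q_++Q_-$. Replacing $v$ by $-v$ if necessary, we may assume that $\gamma=W_+-W_-\ge0$.

**Part 1.** The function $r\mapsto\ln h(r,ry)$ is concave. Its derivative at $r=1$ is therefore at most $\ln(h(1,y)/h(0,0))$, which is at most $2$ by (F3). Thus $\partial_th+y\,\partial_yh\le2h$ on the line $t=1$. Multiply by $y_\pm^2$ and integrate by parts. Together with (F2), this gives
$$Q_\pm\le5S_\pm,\qquad S_++S_-\le17W^2/m.\tag{6}$$
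The function $t\mapsto\ln\mathbb P(T>t)$ is concave, so
$$\frac mp\ge\ln\frac{\mathbb P(T>0)}p\ge\ln\frac{20}e>1.$$
Hence $Q\le85W^2/m\le85W^2/p$.

**Part 2.** For $c\ge0$, put $Z_c=\mathbb E\big[e^{c(T-1)}\mathbb I(T\le1)\big]$. We first show that
$$Z_c\,B_c\le2\big(\sqrt{W_+}+\sqrt{W_-}\big)^2,\qquad\text{where }\ B_c=\frac{Q_++cS_+}{W_+}+\frac{Q_-+cS_-}{W_-}.\tag{7}$$
We may assume that $B_c>0$. Let $K$ be the Ball body at $(1,0)$ of the log-concave function $h(t,y)e^{c\min(t-1,0)}$. The area of $K\cap\{t\le0\}$ is $Z_c$.

At $t=0$, the convex function $t\mapsto\|(t,\pm1)\|_K$ has value $(2W_\pm)^{-1/2}$ and left derivative $-(2W_\pm)^{-3/2}(Q_\pm+cS_\pm)$. A one-sided tangent to a planar convex body is a supporting line. So every $(t,y)\in K$ satisfies
$$\pm y\le\sqrt{2W_\pm}+\frac{Q_\pm+cS_\pm}{2W_\pm}\,t .$$
The section of $K$ at $t$ therefore has length at most $\big[\sqrt{2W_+}+\sqrt{2W_-}+B_ct/2\big]_+$. Integrating over $t\le0$ proves (7).

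Next we use the identity
$$Q=W_-B_0+\gamma\,Q_+/W_+.\tag{8}$$
The assumption $\gamma\le W/11$ means that $5\gamma\le W_-$. By (6), the last term in (8) is then at most $W_-S_+/W_+$. Since $Q\ge0$, it follows that $B_0\ge-S_+/W_+$. Two applications of the Cauchy–Schwarz inequality give
$$B_2\ge\frac{S_+}{W_+}+\frac{S_-}{W_-}\ge\frac{W_+}{m_+}+\frac{W_-}{m_-}\ge\frac{(\sqrt{W_+}+\sqrt{W_-})^2}{m}.$$
Now (7) with $c=2$ yields
$$m\ge\tfrac12Z_2\ge\tfrac12e^{-2}\,\mathbb P(0<T\le1)\ge\tfrac12e^{-2}\big(\tfrac1e-\tfrac1{20}\big)\ge\tfrac1{50}.$$

Finally, (7) with $c=0$ gives $B_0\le4W/(1-p)$. We have $W_-\le W/2\le W_+$, and (6) gives $Q_+\le CW^2$ because $m\ge1/50$. Substituting these into (8) proves that $Q\le2W^2/(1-p)+C\gamma W$. $\square$

### 6.4 Proof of Lemma 3

We compare the halfspaces along rays from the mean. Radial decompositions are used in a similar way in work on eventual convexity (van Ackooij and Malick, 2019).

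Project $X$ onto the span of $u,u_1,u_2$, which has dimension $k\in\{2,3\}$. Use linear coordinates $(t,y)$ with $t=u^\top x$, and let $h$ be the density in these coordinates. The measure $\sigma=\sigma_u$ becomes $h(1,y)\,dy$. Let $\delta_l(y)$ be the value of $(u_l-u)^\top x$ at $(1,y)$. By (4),
$$\Big|\int\delta_l\,d\sigma\Big|\le3\tau^2.\tag{9}$$

Parametrize $\{t>0\}$ by the points $r(1,y)$ with $r>0$. In the variables $(r,y)$ the density is $\rho(r,y)=r^{k-1}h(r,ry)$. Such a point lies in $H_u$ when $r>1$, and in $H_{u_l}$ when $r(1+\delta_l(y))>1$. Log-concavity along the ray and (F3) give
$$\rho(r,y)\ge r^2e^{-3(1-r)}h(1,y)\ge\big(1-5(1-r)\big)h(1,y)\qquad(0<r\le1),\tag{10}$$
$$\rho(r,y)\le e^{5(r-1)}h(1,y)\le\big(1+C(r-1)\big)h(1,y)\qquad(1\le r\le2).\tag{11}$$

**Step 1: second moments.** Let $\delta'=\min([\delta_l]_+,1)$. The interval $1/(1+\delta')<r<1$ lies in $H_{u_l}$ and in $[1/2,1]$, and it has length at least $\delta'/2$. The first inequality in (10) gives
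$$\int\delta'\,d\sigma\le40F(u_l)\le40\tau.$$
Under the probability measure $\sigma/m(u)$, the variable $\delta_l$ is log-concave. Let $\bar\delta$ be its mean and $\varsigma$ its standard deviation. Since $m(u)\ge1/50$, we have $\mathbb E\delta'\le C\tau$, and (9) gives $|\bar\delta|\le C\tau^2$.

By (F2), $\delta_l>\bar\delta+\varsigma/10$ with probability at least $1/e-1/10>1/4$. Hence $\min(\bar\delta+\varsigma/10,\,1)\le C\tau$. For small $\tau$ this forces $\varsigma\le C\tau$. Also $\mathbb E[\delta_l]_+\le C\tau/m(u)$ by the same argument, applied with $\mathbb E\delta'\le40\tau/m(u)$ and $|\bar\delta|\le3\tau^2/m(u)$: it gives $\varsigma+|\bar\delta|\le C\tau/m(u)$. Therefore
$$\int\delta_l^2\,d\sigma=m(u)(\varsigma^2+\bar\delta^2)\le\frac{C\tau^2}{m(u)}\le C\tau^2.\tag{12}$$

**Step 2: gains and losses.** Put $\delta=\max(\delta_1,\delta_2)$, and compare $H_{u_1}\cup H_{u_2}$ with $H_u$ on each ray.

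If $\delta\ge0$, the union gains the interval $(1-\ell,1]$, where $\ell=\delta/(1+\delta)$ lies between $\delta-\delta^2$ and $\delta$. By (10), the gain is at least $(\delta-4\delta^2)h(1,y)$.

If $\delta<0$, the part of the ray lost within $r\le2$ is an interval $(1,1+\ell]$. Here $\ell=|\delta|/(1-|\delta|)$ if $|\delta|\le1/2$, and $\ell=1$ otherwise. In both cases $\ell\le|\delta|+2\delta^2$ and $\ell\le2|\delta|$. By (11), this loss is at most $(|\delta|+C\delta^2)h(1,y)$.

By (F1) and (F2), the total loss in $r>2$ is at most
$$\mathbb P(u^\top X>2)\le\frac{F(u)^2}{\mathbb P(u^\top X>0)}\le e^3\tau^2.$$
Integrating over $y$, we obtain
$$\mathbb P(X\in H_{u_1}\cup H_{u_2})\ge F(u)+\int\delta\,d\sigma-C\int(\delta_1^2+\delta_2^2)\,d\sigma-e^3\tau^2 .$$
Since $\delta=\frac12(\delta_1+\delta_2)+\frac12|\delta_1-\delta_2|$, the lemma follows from (9) and (12). $\square$

### 6.5 Proof of Theorem 3

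By enlarging $C$, we may assume that $\tau$ is below any fixed absolute constant.

**Step 1: normalization.** Translate so that $\mathbb EX=0$, and write $g_i=w_i^\top x-b_i$. If $w_i\ne0$, then (F2) and $\tau<1/e$ force $b_i>0$, and we put $u_i=w_i/b_i$. If $w_i=0$, then $b_i\ge0$, and we put $u_i=0$. In both cases $g_i=b_i(u_i^\top x-1)$ and $\mathbb P(u_i^\top X>1)\le\tau_i$. So $g$ is either zero or a positive multiple of $\bar u^\top x-1$, for some $\bar u\in\operatorname{conv}\{u_i\}$.

Replace $X$ by the regular vector $(u_i^\top X)_{i\le N}+\varepsilon G$, where $G$ is an independent standard Gaussian in $\mathbb R^N$. Each of the $N+1$ probabilities under consideration changes by $o(1)$ as $\varepsilon\to0$, and $\Lambda$ is continuous in the tolerances. It therefore suffices to prove the following statement:

> If $X$ is regular in $\mathbb R^N$ and $F(e_i)\le\tau_i$ for all $i$, then $F(\bar u)\le\Lambda+C\tau^3$ for every $\bar u\in\Delta_N$.

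By (2), raising any smaller tolerance to $\tau-\tau^2$ does not change $\Lambda$. So we assume that $\tau-\tau^2\le\tau_i\le\tau$ for all $i$.

We also need a crude bound, whose proof follows Huang et al. (2019):
$$F(u)\le e\tau\qquad(u\in\Delta_N).\tag{13}$$
The point $z=\mathbb E[X\mid X\in H_u]$ satisfies $u^\top z>1$, so $z_i>1$ for some $i$. Applying (F2) to the conditional law gives $F(e_i)\ge F(u)/e$, which proves (13).

**Step 2: a minimal simplex.** Fix $\bar u$. Consider all families $(u_i)_{i\in I}$ with $I\subseteq\{1,\dots,N\}$ such that
$$u_i\in\Delta_N,\qquad F(u_i)\le\tau_i,\qquad \bar u\in\operatorname{conv}\{u_i:i\in I\}.$$
The family $(e_i)_{i\le N}$ is one of them. Fix an index set $I$ of least size for which such a family exists. If $|I|=1$, then $F(\bar u)\le\tau\le\Lambda$, so assume that $|I|\ge2$.

By minimality and Carathéodory's theorem, every such family on $I$ is affinely independent, and $\bar u$ lies in the relative interior of its hull. These families form a compact set. Choose one whose simplex has the least $(|I|-1)$-dimensional volume. Then
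$$\partial_{u_j-u_i}F(u_i)\ge0\qquad\text{for all }i\ne j\text{ in }I.\tag{14}$$
Otherwise, moving $u_i$ slightly toward $u_j$ would preserve all the requirements and reduce the volume.

**Step 3: the maximum principle.** Put $\kappa=\tau^2/2+C_0\tau^3$, where the absolute constant $C_0$ is chosen below. We take $\tau\le1/(2C_0)$, so that $\kappa\le\tau^2$. No other constant in this step depends on $C_0$. For probability vectors $\theta$ on $I$, define
$$\Phi(\theta)=F\Big(\sum_{k\in I}\theta_ku_k\Big)-\sum_{k\in I}\theta_k\tau_k-\kappa\big(1-\|\theta\|_2^2\big).$$
It suffices to prove that $\Phi\le0$, since this gives $F(\bar u)\le\Lambda+C_0\tau^3$.

Suppose that $\Phi$ has a positive maximum at $\theta$. At the vertices $\Phi\le0$, so there are indices $i\ne j$ with $\theta_i,\theta_j>0$. Put
$$u=\sum_k\theta_ku_k,\qquad v=u_i-u_j,\qquad p=F(u),\qquad W=W(u,v),\qquad Q=-\partial_v^2F(u).$$
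The points $u,u_i,u_j$ are distinct and have coordinate sum $1$, so they are pairwise linearly independent. The vectors $u$ and $v$ are independent too. From $\Phi(\theta)>0$ and (13),
$$\tau-\tau^2\le p\le e\tau.\tag{15}$$

Let $\omega$ be any of the directions $e_i-e_j$, $e_i-\theta$ and $e_j-\theta$. We can move from $\theta$ both ways along $\omega$, so the derivative of $\Phi$ along $\omega$ vanishes. The corresponding derivative of $F$ therefore equals $\sum_k\omega_k(\tau_k-2\kappa\theta_k)$. Each $\omega$ is a difference of two probability vectors, and all the numbers $\tau_k-2\kappa\theta_k$ lie in $[\tau-3\tau^2,\tau]$. Hence
$$|\partial_vF(u)|,\ \ |\partial_{u_i-u}F(u)|,\ \ |\partial_{u_j-u}F(u)|\ \le\ 3\tau^2.\tag{16}$$
The second-order condition along $e_i-e_j$ gives
$$Q\ge4\kappa=2\tau^2+4C_0\tau^3.\tag{17}$$

By part 1 of Lemma 2, (15) and (17), we have $W^2\ge pQ/85\ge\tau^3/85$. For small $\tau$ this implies $3\tau^2\le W/11$. So part 2 of Lemma 2 applies, and it gives
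$$m(u)\ge\frac1{50},\qquad Q\le\frac{2W^2}{1-e\tau}+C\tau^2W.\tag{18}$$

By (15), (16) and (18), Lemma 3 applies to $u,u_i,u_j$. By (14), Lemma 1 applies to $u_i,u_j$. Together they give
$$\tau-\tau^2+\tfrac12W-C\tau^2\ \le\ \mathbb P(X\in H_{u_i}\cup H_{u_j})\ \le\ \tfrac32\tau+2\tau^2 .$$
Thus $W\le\tau+C\tau^2$. Substituting into (18), we get $Q\le2\tau^2+C_1\tau^3$, with $C_1$ absolute and independent of $C_0$. The choice $C_0=C_1$ contradicts (17). $\square$

### 6.6 Proof of Theorem 1

We may assume that $\tau\le1/10$. The lower bound is Theorem 2 with $N=d$ and equal tolerances.

For the upper bound, center $X$ and keep the notation $F(u)=\mathbb P(u^\top X>1)$. As in Step 1 above, it suffices to bound $F(u)$ when $u\neq0$ is a convex combination of finitely many $u_i\in\mathbb R^d$ with $F(u_i)\le\tau$. Consider the linear program
$$\min\sum_i\theta_i\quad\text{subject to}\quad\sum_i\theta_iu_i=u,\quad\theta\ge0.$$
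Its value $r$ lies in $(0,1]$, and it has a basic optimal solution with at most $d$ nonzero entries. So $u/r$ is a convex combination of at most $d$ of the $u_i$. Theorem 3 now gives
$$F(u)\le F(u/r)\le\tau+\frac{d-1}{2d}\tau^2+C\tau^3.\qquad\square$$

### 6.7 Proof of Corollary 2

Let $C_2\ge e^2$ be a valid constant in Theorem 1, and put $\tau=p-\frac{d-1}{2d}p^2-(C_2+1)p^3$. We may assume that $\tau>0$. Then $p<1/e$ and $\pi_d(\tau)<p$.

Center the law. By (F2), the given halfspace is $H_{\bar u}$ for some $\bar u$. Let $U=\{u:F(u)\le\tau\}$, which contains $0$. The function $F$ is continuous and is at most $\pi_d(\tau)$ on $\operatorname{conv}U$, so $\bar u$ lies outside the closure of $\operatorname{conv}U$. By separation and rescaling, there is a point $z$ with $\bar u^\top z=1$ and $u^\top z<1$ for all $u\in U$.

By (F2), a closed halfspace of mass at most $\tau$ has the form $\{x:u^\top x\ge1\}$ with $u\in U$. None of these contains $z$, so $z$ has depth at least $\tau$.

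For optimality, use Theorem 2 with $N=d$ and all $\lambda_i=h$. The hyperplane $\bar g=0$ cuts off $p=1-(1-h)^d$. Each of its points satisfies $g_i\ge0$ for some $i$, and so has depth at most
$$dh(1-h)^{d-1}=p-\frac{d-1}{2d}p^2+O(p^3).\qquad\square$$

### 6.8 Proof of Corollary 3

We use the standard lifting to a cone. The perspective $rV(z/r)$ is convex on $\mathbb R^d\times(0,\infty)$, so $e^{-rV(z/r)}/d!$ is log-concave. Substituting $z=rx$ and integrating over $r$ shows that it is the density of a pair $(Z,R)$ such that $Z/R$ has density $V^{-(d+1)}$. The event $w^\top(Z/R)>b$ is the event $w^\top Z-bR>0$. This correspondence is linear in $(w,b)$, so Theorem 3 for $(Z,R)$ gives the first claim.

For the second claim, take the density $a(a+1)(1+x_1+x_2)^{-(2+a)}$ on the positive quadrant, and let $g_i=x_i-t$. Direct integration gives
$$\mathrm{FP}(g_i)=(1+t)^{-a},\qquad \mathrm{FP}(\bar g)=(1+a)(1+2t)^{-a}-a(1+2t)^{-a-1}.$$
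As $t\to\infty$, the ratio $\mathrm{FP}(\bar g)/\mathrm{FP}(g_i)$ tends to $(1+a)2^{-a}$. This exceeds $1$ for $0<a<1$. $\square$

## 7 Conclusion

For log-concave negatives, the top-$k$ mean loses a constant factor in the tolerance, while convexity itself costs $\frac{d-1}{2d}\tau^2+O(\tau^3)$. The simplex attains this cost. The same law governs averages of calibrated classifiers and the depth of points on a cutting hyperplane.

Two questions remain open. The first is whether a relaxation with the optimal constant can be optimized over efficiently. The second is whether (3) is an equality for all $h<1/(d+1)$, which we have proved only up to $O(\tau^3)$. At the endpoint $h=1/(d+1)$, the tolerance in (3) equals Grünbaum's constant $(d/(d+1))^d$.

## References

- L. Adam, V. Mácha, V. Šmídl and T. Pevný. General framework for binary classification on top samples. arXiv:2002.10923, 2020.
- K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica* 88, 1988.
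- S. G. Bobkov. Convex bodies and norms associated to convex measures. *Probability Theory and Related Fields* 147, 2010.
- S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.
- M. Fradelizi. Sections of convex bodies through their centroid. *Archiv der Mathematik* 69, 1997.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10, 1960.
- H. Huang, B. A. Slomka and E. M. Werner. Ulam floating bodies. *Journal of the London Mathematical Society* 100, 2019. arXiv:1803.08224.
- H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *Journal für die reine und angewandte Mathematik* 123, 1901.
- C. M. Lagoa, X. Li and M. Sznaier. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM Journal on Optimization* 15, 2005.
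- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.
- M. Meyer and S. Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geometriae Dedicata* 37, 1991.
- S. Nagy, C. Schütt and E. M. Werner. Halfspace depth and floating body. *Statistics Surveys* 13, 2019. arXiv:1809.10925.
- A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM Journal on Optimization* 17, 2006.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 1973.
- P. Rigollet and X. Tong. Neyman–Pearson classification, convexity and stochastic constraints. *Journal of Machine Learning Research* 12, 2011.
- M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.
- X. Tong, Y. Feng and J. J. Li. Neyman–Pearson classification algorithms and NP receiver operating characteristics. *Science Advances* 4, 2018.
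- W. van Ackooij and J. Malick. Eventual convexity of probability constraints with elliptical distributions. *Mathematical Programming* 175, 2019.
- A. Zhang, N. Li, J. Pu, J. Wang, J. Yan and H. Zha. $\tau$-FPL: Tolerance-constrained learning in linear time. arXiv:1801.04701, 2018.
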